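# BIAS–VARIANCE ADMISSIBILITY OF KERNEL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

A kernel is called bias–variance admissible if there is no sample size at which some estimator, linear or not, improves on its kernel estimator in both integrated squared bias and integrated variance, uniformly over square integrable densities. We consider bounded kernels with a finite first moment whose Fourier transform $\psi$ lies in $(0,1)$ away from the origin and decays regularly. Such a kernel is bias–variance admissible exactly when $1/\psi-1$ is negative definite, and this requires dimension one. Thus the univariate Laplace kernel estimator cannot be improved. The normal kernel estimator, in any dimension and with any nonrandom bandwidth, can be strictly improved in both respects at every density once the sample size exceeds a constant.

*Key words and phrases.* Kernel density estimation, admissibility, bias–variance trade-off, negative definite function.

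**Introduction.** Let $X_1,\dots,X_n$ be a random sample from a square integrable density $f$ on $\mathbb R^d$. A real, integrable and square integrable kernel $\kappa$, with Fourier transform $\psi$, defines the estimator

$$\hat f_{n,\kappa}(x)=\frac1n\sum_{i=1}^n\kappa(x-X_i).$$

By an estimator in general we mean any Borel function $\delta$ of the sample with values in $L^2(\mathbb R^d)$. Its mean integrated squared error is the sum of

$$\mathrm{ISB}(\delta)=\|E\delta-f\|^2\qquad\text{and}\qquad \mathrm{IV}(\delta)=E\|\delta-E\delta\|^2 .$$

Cline (1988) showed that if $\psi$ leaves $[0,1]$, then truncating it lowers both terms at once. He identified the remaining kernels as admissible, the competitors being other kernel estimators. He also compared them with the estimator of James and Stein (1961), which pays in bias for what it saves in variance. This leaves open whether the payment is really necessary once all estimators may compete.

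We say that $\delta$ *improves on* $\hat f_{n,\kappa}$ if

$$\mathrm{ISB}(\delta)\le \mathrm{ISB}(\hat f_{n,\kappa})\quad\text{and}\quad \mathrm{IV}(\delta)\le \mathrm{IV}(\hat f_{n,\kappa})\quad\text{for all } f, \tag{1}$$

with at least one strict inequality. The kernel is *bias–variance admissible* if there is no such $\delta$ for any $n$.

We call $\kappa$ *regular* if it is even, $\psi(0)=1$, $0<\psi(t)<1$ for $t\ne0$, and, outside some bounded set, $\psi$ is infinitely differentiable with

$$t\cdot\nabla\psi(t)\le -c_0\psi(t)\qquad\text{for some } c_0>0. \tag{2}$$

The normal, logistic and Laplace kernels and their products are regular, and all meet Cline's criterion.

Theorem 1 characterizes bias–variance admissibility among bounded regular kernels with a finite first moment. The admissible ones are the densities of symmetric Lévy processes stopped at an exponential time, that is, the symmetric geometrically infinitely divisible densities of Klebanov, Maniya and Melamed (1984). They are univariate and have a cusp at the origin. For every other kernel in the class, and all sufficiently large $n$, we construct one estimator that has strictly smaller bias *and* strictly smaller variance at every density. It integrates to 1 and is translation equivariant, although it may take negative values. We make no practical claim about the size of the improvement.

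Earlier results on the bias–variance trade-off are of a different kind. Low (1995) found the exact trade-off between maximal bias and maximal variance for linear functionals in white noise. Derumigny and Schmidt-Hieber (2023) proved general lower bounds for such worst-case quantities. Hjort and Glad (1995) retain the asymptotic variance of the kernel estimator and reduce its bias near a parametric family. Glad, Hjort and Ushakov (2003) reduce the total error of estimators that are not densities, and Muandet et al. (2014) shrink kernel means, accepting more bias. None of these compares both terms exactly at every density. West (1991) singled out the Laplace kernel by a different requirement, that of Bayesian coherence.

Several classical ideas enter the proofs. The admissibility proof uses the information inequality as in Hodges and Lehmann (1951), a cut-off argument like that of Brown (1971), and a stepwise Bayes argument going back to Johnson (1971). The construction uses the maximum principle for Lévy generators [Courrège (1966)] and a positive commutator in the manner of Mourre (1981).

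The characterization and its proof come first. Examples follow.

**Results.** Write $\tilde g(t)=\int g(x)e^{-it\cdot x}dx$, and put

$$\kappa_x=\kappa(\cdot-x),\qquad Kf=\kappa*f,\qquad B=I-K,\qquad \Lambda=1/\psi-1 .$$

The letters $c$ and $C$ denote positive constants that do not depend on $f$.

A continuous even real function $\Lambda$ with $\Lambda(0)=0$ is *negative definite* if $\sum a_ia_j\Lambda(t_i-t_j)\le0$ whenever $\sum a_i=0$. In that case $\Lambda(t)\le C(1+|t|^2)$, and $e^{-s\Lambda}$ is a characteristic function for each $s>0$ [Berg and Forst (1975)]. Recall also that if $\kappa$ is bounded and $\psi\ge0$, then $\psi$ is integrable.

THEOREM 1. *Let $\kappa$ be regular and bounded, with $\int|x||\kappa(x)|\,dx<\infty$. Then $\kappa$ is bias–variance admissible if and only if $\Lambda$ is negative definite. This can happen only when $d=1$.*

PROOF. If $\Lambda$ is not negative definite, apply Theorem 3 below. If it is, then $\psi(t)\ge c/(1+|t|^2)$, and integrability of $\psi$ forces $d=1$. Since $\psi$ is integrable and eventually decreasing, $t\psi(t)\to0$. Since $\kappa$ is even and has a first moment, $\psi'(0)=0$. Hence Theorem 2 applies. □

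THEOREM 2. *Let $d=1$, let $\kappa$ be bounded, and let $\psi=1/(1+\Lambda)$ with $\Lambda$ negative definite. Assume $\Lambda(t)=o(|t|)$ as $t\to0$ and $t\psi(t)\to0$ as $t\to\infty$. Then, for every $n$, any estimator satisfying* (1) *equals $\hat f_{n,\kappa}$ almost everywhere.*

PROOF. Put $T(f)=E_f\delta$ and $V(f)=n\,\mathrm{IV}(\hat f_{n,\kappa})=E\|\kappa_X-Kf\|^2$.

*Step 1: passage to point masses.* Sample from $pf+(1-p)g$ by first drawing labels, and let $M$ count the observations drawn from $f$. The derivative of $T$ in $p$ is $E[(\delta-E\delta)M]/(p(1-p))$, whose squared norm is at most $n\,\mathrm{IV}(\delta)/(p(1-p))$. By (1),

$$n\,\mathrm{IV}(\delta)\le p(1-p)\|Kf-Kg\|^2+\max(V(f),V(g)).$$

Integration over $p$ gives

$$\|T(f)-T(g)\|\le\|Kf-Kg\|+\pi\max(V(f),V(g))^{1/2}. \tag{3}$$

Let $u_{x,\varepsilon}$ be the uniform density on $[x-\varepsilon,x+\varepsilon]$, and let $\omega(\varepsilon)=\sup_{|y|\le2\varepsilon}\|\kappa_y-\kappa\|$. Because $t\psi(t)\to0$,

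$$\omega(\varepsilon)^2\le C\int\psi(t)^2\min(\varepsilon^2t^2,1)\,dt=o(\varepsilon).$$

Both $\|Ku_{x,\varepsilon}-\kappa_x\|$ and $V(u_{x,\varepsilon})^{1/2}$ are at most $\omega(\varepsilon)$. By (3), $T(u_{x,\varepsilon})$ converges as $\varepsilon\to0$ to a limit $A_x$, with error at most $(1+\pi)\omega(\varepsilon)$, and $\|A_x-A_y\|\le\|\kappa_x-\kappa_y\|$. Thus $D_x=A_x-\kappa_x$ is bounded and

$$\|D_x-D_y\|\le2\|\kappa_x-\kappa_y\|,\qquad \langle D_x-D_y,\kappa_x-\kappa_y\rangle\le0. \tag{4}$$

The bias inequality at $u=u_{x,\varepsilon}$ reads $\|T(u)\|^2-\|Ku\|^2\le2\langle T(u)-Ku,u\rangle$. Since $\omega(\varepsilon)\|u\|\to0$, it yields, uniformly in $x$,

$$\|D_x\|^2\le2\langle D_x,u_{x,\varepsilon}-\kappa_x\rangle+o(1). \tag{5}$$

*Step 2: $D_x=0$.* Take a smooth, compactly supported $w\ge0$, and put

$$\mathcal I=\int w(x)^2\|D_x\|^2dx,\qquad G=\int w(x)^2D_x(x+\cdot)\,dx .$$

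Let $\nu_s$ be $1/s$ times the law with characteristic function $e^{-s\Lambda}$. Then $\Lambda_s(t)=\int(1-\cos ty)\,\nu_s(dy)$ increases to $\Lambda(t)$ as $s\downarrow0$, and for $g\in L^2$,

$$\int\|g(\cdot+y)-g\|^2\nu_s(dy)=\frac1\pi\int|\tilde g|^2\Lambda_s. \tag{6}$$

We have $G(\cdot+y)=\int w(x-y)^2D_{x-y}(x+\cdot)\,dx$ and $\|\kappa_y-\kappa\|\ge c\min(|y|,1)$. So (4) gives $\|G(\cdot+y)-G\|\le C_w\|\kappa_y-\kappa\|$. By (6) and $\psi^2\Lambda\le\psi$, the integral $\int|\tilde G|^2(1+\Lambda)$ is finite. The Cauchy–Schwarz inequality then shows that $\tilde G$ is integrable.

Integrate (5) against $w^2$, let $\varepsilon\to0$, and use $1-\psi=\psi\Lambda$. This gives

$$\mathcal I\le\frac1\pi\int\tilde G\psi\Lambda=2\lim_{s\downarrow0}\iint w(x)^2\langle D_x,\kappa_x-\kappa_{x+y}\rangle\,dx\,\nu_s(dy).$$

Split $w(x)^2$ into $w(x)w(x+y)$ and $w(x)\{w(x)-w(x+y)\}$. The first part contributes at most 0, by symmetry and (4). For the second, use the Cauchy–Schwarz inequality and (6) to obtain

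$$\mathcal I\le\frac2\pi\Big(\mathcal I\int\psi\int|\tilde w|^2\Lambda\Big)^{1/2}.$$

Now take $w(x)=w_0(x/R)$ with $w_0=1$ near 0. Then

$$\int|\tilde w|^2\Lambda=\int|\tilde w_0(t)|^2R\Lambda(t/R)\,dt\to0\qquad\text{as } R\to\infty .$$

Since $D_x$ is continuous in $x$, it vanishes for every $x$.

*Step 3: from one atom to many.* Almost every $(x_1,\dots,x_n)$ is a Lebesgue point of $\delta$. Fix one. For a label sequence $\ell\in\{1,\dots,n\}^n$, let $a_\varepsilon(\ell)$ be the mean of $\delta$ when the $i$th observation has density $u_{x_{\ell_i},\varepsilon}$. Put $a(\ell)=n^{-1}\sum_i\kappa_{x_{\ell_i}}$.

Let the labels be independent with law $p=(p_1,\dots,p_n)$. Conditioning reduces variance, so (1) gives $\limsup_\varepsilon\mathrm{Var}_p\,a_\varepsilon\le\mathrm{Var}_p\,a$. By Step 2, $a_\varepsilon\to a$ on constant sequences. Hence $a_\varepsilon$ stays bounded. Any weak limit point $a+e$ has $e=0$ on constant sequences, and

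$$2\,\mathrm{Cov}_p(a,e)+\mathrm{Var}_p\,e\le0\qquad\text{for all } p. \tag{7}$$

Suppose that $e$ vanishes on sequences with fewer than $k$ distinct labels, where $k\ge2$. Let $p$ range over the laws on a given set of $k$ labels. If $n_j$ counts label $j$ in $\ell$, then

$$\mathrm{Cov}_p(a,e)=\sum_{\ell:\ \text{all } n_j\ge1}\ \prod_jp_j^{n_j}\,\Big\langle e(\ell),\sum_j(n_j/n-p_j)\kappa_{x_j}\Big\rangle .$$

Each term integrates to zero against $dp/\prod_jp_j$, because the Dirichlet law with parameters $(n_j)$ has mean $(n_j/n)$. By (7), $\mathrm{Var}_p\,e=0$, so $e$ vanishes on these sequences too. By induction $e=0$. Therefore

$$\delta(x_1,\dots,x_n)=\lim_{\varepsilon\to0} a_\varepsilon(1,\dots,n)=\frac1n\sum_i\kappa_{x_i}.\qquad\square$$

The converse needs neither boundedness nor a moment condition.

THEOREM 3. *Let $\kappa$ be a regular kernel on $\mathbb R^d$ for which $\Lambda$ is not negative definite. There is an integer $r$ such that, for each $n\ge r$, some translation equivariant estimator $\delta$ integrating to 1 satisfies both inequalities in* (1) *strictly at every square integrable density.*

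We will add a $U$-statistic to the kernel estimator. Call $h:(\mathbb R^d)^r\to L^2$ a *correction* if it is bounded, Lipschitz and translation equivariant, and its values are integrable functions with integral 0 whose transforms vanish outside one bounded set. Write $h$ also for $h(X_1,\dots,X_r)$, and define its *gain*

$$\gamma(h)=-\sum_{i=1}^rE\langle\kappa_{X_i}-Kf,\,h\rangle .$$

The gain is linear in $h$ and is unaffected by unused arguments.

Let $\bar h_n$ be the $U$-statistic formed from $h$, and let $\delta=\hat f_{n,\kappa}+\varepsilon\bar h_n$. Since $\mathrm{Var}\,\bar h_n\le(r/n)\mathrm{Var}\,h$ [Hoeffding (1948)],

$$\begin{aligned}\mathrm{ISB}(\delta)&=\mathrm{ISB}(\hat f_{n,\kappa})-2\varepsilon\langle Bf,Eh\rangle+\varepsilon^2\|Eh\|^2,\\ \mathrm{IV}(\delta)&\le \mathrm{IV}(\hat f_{n,\kappa})-\frac\varepsilon n\{2\gamma(h)-\varepsilon r\,\mathrm{Var}\,h\}.\end{aligned} \tag{8}$$

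Put $\tau(x)=\min(|x|^2,1)$ and $q=E\tau(X_1-X_2)$. Every correction satisfies

$$|\gamma(h)|+\mathrm{Var}\,h\le Cq. \tag{9}$$

To see this, let $h^{(i)}$ be $h$ with $X_i$ replaced by an independent copy $X'$. The $i$th term of the gain is $-\frac12E\langle\kappa_{X_i}-\kappa_{X'},h-h^{(i)}\rangle$. Here we may delete the high frequencies of $\kappa$, which makes $x\mapsto\kappa_x$ Lipschitz. The variance bound follows from the inequality of Efron and Stein (1981).

We use two corrections. The first gains when $f$ is close to a point mass, and it exists because $-\Lambda$ violates the maximum principle. The second gains at all other densities.

LEMMA 1. *Under the assumptions of Theorem 3 there is an even real function $\chi$ with $\tilde\chi\in C_c^\infty$ such that*

$$\chi(0)=1,\quad -\tfrac12\le\chi\le1-c\tau,\quad \int\chi=0,\quad \int|x|^2\chi\ne0,\quad \int\Lambda\tilde\chi<0 .$$

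PROOF. Smoothing a finite sum that violates negative definiteness gives a real $e\in C_c^\infty$ with $\int e=0$ and $\iint\Lambda(t-t')e(t)e(t')>0$. Then $\theta=|\tilde e|^2$ is even and nonnegative, $\theta(0)=0$, and $\int\Lambda\tilde\theta>0$. Normalize so that $\theta\le\frac14$.

Let $\chi_0=|\tilde e_0|^2$, where $e_0\in C_c^\infty$ is a probability density, so that $\chi_0(0)=1$ and $0\le\chi_0\le1-c\tau$. Since $\Lambda(0)=0$, the function $\chi_1=\chi_0(\cdot/R_1)-\theta$ has $\int\Lambda\tilde\chi_1<0$ and $\int\chi_1>0$ for large $R_1$.

Subtract from $\chi_1$ the multiple of $\chi_0(\cdot/R_2)$ that has the same integral. As $R_2\to\infty$, this term tends to 0 in $C^2$, its pairing with $\Lambda$ tends to 0, and its second moment tends to infinity. Take $R_2$ large and divide by the value at 0. □

Define $D$ by $\tilde D=-\tilde\chi/\psi$. It is integrable by Wiener's lemma, and $\int D=0$. The function $b=BD$ has transform $-\Lambda\tilde\chi$. It is therefore even, has bounded derivatives of all orders, and satisfies $b(0)>0$. For even $k$, define the correction

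$$h_1(x_0,\dots,x_k)=\int b(x_0-z)\prod_{j=1}^k\chi(x_j-z)\,D(\cdot-z)\,dz .$$

With $F(z)=E\chi(X-z)$ and $\beta(z)=Eb(X-z)$, the Cauchy–Schwarz inequality gives

$$\langle Bf,Eh_1\rangle=\int F^k\beta^2\ge c\|Eh_1\|^2. \tag{10}$$

The left side is strictly positive. Indeed, $F$ and $\beta$ are real analytic, and their transforms $\tilde\chi\tilde f$ and $-\Lambda\tilde\chi\tilde f$ do not vanish identically near 0.

LEMMA 2. *There is $\eta_0\in(0,\frac14)$ such that, for all large even $k$ and all $f$,*

$$\gamma(h_1)\ge q\Big\{\frac1k\int_{F>1-\eta_0}F^{k-1}-Ck\int_{F\le1-\eta_0}|F|^{k-1}\Big\},$$

*where $C$ does not depend on $k$.*

PROOF. Constants in this proof depend on neither $k$ nor $\eta_0$. Put $W(z)=\mathrm{Var}\,\chi(X-z)$. Since $KD=-\chi$,

$$\gamma(h_1)=\int\big\{kF^{k-1}\beta W+F^k\,\mathrm{Cov}(b(X-z),\chi(X-z))\big\}\,dz .$$

Both $W$ and $\mathrm{Var}\,b(X-z)$ are at most $Cq$. So the integrand is always at least $-Ckq|F|^{k-1}$.

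Next, $1-F(z)\ge cE\tau(X-z)$. For small $\eta_0$ we therefore have $\beta\ge b(0)/2$ on $\{F>1-2\eta_0\}$. The covariance is at most $C(qW)^{1/2}$ in absolute value, so on that set the integrand is at least

$$F^{k-1}(ckW-Cq/k). \tag{11}$$

We claim that, if $\eta_0$ and $s$ are small and $F(z)>1-\eta_0$, then

$$W(z)+\sum_{i=1}^dW(z+se_i)\ge cs^2q, \tag{12}$$

where the $e_i$ are the coordinate vectors. The Hessian of $\chi$ at 0 is nonsingular. Hence there is $\rho>0$ such that, for $x,x'$ within $\rho$ of $z$ and $s\le\rho$, the function $\Delta(z)=\chi(x-z)-\chi(x'-z)$ satisfies

$$\sum_i\{\Delta(z+se_i)-\Delta(z)\}^2\ge cs^2|x-x'|^2 .$$

Since $W=\frac12E\Delta^2$, this accounts for the part of $q$ due to such pairs. If $|X-z|>\rho$ and $\eta_0$ is small, then $\chi(X-z)\le F(z)-c$. So $W(z)\ge cP(|X-z|>\rho)$, which accounts for the rest.

Take $s=1/(k\sqrt{\eta_0})$. The Hessian of $F$ is bounded, and

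$$|\nabla F(z)|\le CE\tau(X-z)^{1/2}\le C\sqrt{\eta_0}.$$

Thus $|F(z+se_i)-F(z)|\le C/k$ for large $k$. Consequently $F(z+se_i)>1-2\eta_0$ and $F(z+se_i)^{k-1}\ge cF(z)^{k-1}$. Integrating (12) gives

$$\int_{F>1-2\eta_0}F^{k-1}W\ge\frac{cq}{k^2\eta_0}\int_{F>1-\eta_0}F^{k-1}.$$

Insert this in (11) and take $\eta_0$ small. □

For the second correction we need a weight on balls. For $a=(\xi,R)$, let $Q_a$ be the closed ball with center $\xi$ and radius $R$, and let $p_a=P(X\in Q_a)$. Given an integer $m\ge1$ and $L\ge1$, put

$$\sigma(da)=R^{-d-4}1_{\{R\ge L\}}\,d\xi\,dR,\qquad \Phi=\int p_a^{m+1}\,d\sigma .$$

Then $0<\Phi\le\int R^2p_a\,d\sigma\le C$. Also put

$$w_a(x)=(1+|x-\xi|/R)^{-d-4},\qquad s_a=E[w_a(X);X\notin Q_a].$$

Let $p_{a,j}$ be the probability of the concentric ball of radius $2^jR$. Then

$$\int p_{a,j}^{m+1}d\sigma\le2^{j(d+3)}\Phi,\qquad s_a\le C\sum_{j\ge1}2^{-j(d+4)}(p_{a,j}-p_a).$$

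For $0\le p\le p'\le1$, both $(m+1)p^m(p'-p)$ and $\binom{m+2}2p^m(p'-p)^2$ are at most $p'^{\,m+1}$. With Jensen's inequality this gives

$$\int p_a^ms_a\,d\sigma\le\frac{C\Phi}m,\qquad \int p_a^ms_a^2\,d\sigma\le\frac{C\Phi}{m^2},\qquad \int(Ew_a(X))^{m+1}d\sigma\le C^{m+1}\Phi, \tag{13}$$

where $C$ depends only on $d$.

Call $f$ *$\eta$-diffuse* if $P(|X-x|\ge\eta)\ge\eta$ for every $x$.

LEMMA 3. *Let $\kappa$ be regular and $0<\eta<1$. There are $m$, $L$ and a correction $h_2$ such that*

$$\langle Bf,Eh_2\rangle\ge c\|Eh_2\|^2\quad\text{and}\quad E\|h_2\|^2\le C\Phi\quad\text{for all } f,$$

*and $\gamma(h_2)\ge\Phi$ for all $\eta$-diffuse $f$.*

PROOF. We apply an antisymmetric operator to $Bf$. This leaves the bias unchanged to first order, and the operator is chosen to lower the variance.

*Step 1: the frequencies.* Fix a nonzero, smooth, radial $\zeta\ge0$ supported in $1\le|t|\le2$. Take $j_0$ so large that $2^{j_0}\eta\ge1$ and that, for $|t|\ge2^{j_0-1}$, $\psi$ is smooth and satisfies (2). For $j_1>j_0$, define the vector fields

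$$u(t)=t\sum_{j=j_0}^{j_1}2^{-jd}\zeta(2^{-j}t),\qquad v=\frac u{\psi(1-\psi)} .$$

Let $\varphi$ and $N$ be the real Schwartz functions with $\tilde\varphi=iu$ and $\tilde N=-v\cdot\nabla\psi$. The vector-valued $\varphi$ is odd, and $N$ is even.

We have $\varphi(y)=\sum_j2^j\varphi_0(2^jy)$ for a fixed Schwartz function $\varphi_0$. Hence

$$|y||\varphi(y)|\le C_0, \tag{14}$$

with $C_0$ independent of $j_1$. On the other hand, (2) gives $\tilde N\ge c_0\sum_j2^{-jd}\zeta(2^{-j}\cdot)\ge0$. Since $\int\zeta(t)(1-\cos t\cdot y)\,dt$ is bounded away from 0 on $|y|\ge1$,

$$M=\inf_{|y|\ge\eta}\{N(0)-N(y)\}\to\infty\qquad\text{as } j_1\to\infty .$$

Put $C_1=2^{d+5}(d+3)C_0$ and fix $j_1$ so that $\eta M\ge C_1+3$. Note that $M\le N(0)$. In Steps 2 and 3, constants may depend on $j_1$ but not on $m$ or $L$.

*Step 2: the operators.* Let $H$ and $U$ be the Fourier multipliers $iv$ and $iu$. Let $\Pi$ be a multiplier with an even real symbol in $C_c^\infty(|t|>2^{j_0-1})$ that equals 1 near the support of $u$. Choose a smooth vector field $J$ with $J(z)=z$ for $|z|\le2$ and $J(z)=0$ for $|z|\ge3$. With $J_a(z)=RJ((z-\xi)/R)$ acting by multiplication, put

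$$S_a=\Pi J_a\cdot H+H\cdot J_a\Pi .$$

This operator is antisymmetric, and its norms on $L^1$ and $L^2$ are at most $CR$. Let $[x]$ denote the unit mass at $x$. Then $S_aB[x]$ has norm at most $CRw_a(x)$ in both spaces, and is Lipschitz in $x$ with constant $CR$. Its transform is supported in a fixed annulus.

Put $g_a(y,x)=-\langle\kappa_y,S_aB[x]\rangle$. The operators $K\Pi$, $HB$, $KH$ and $\Pi B$ are convolutions with Schwartz functions. Therefore

$$g_a(y,x)=\int J_a(z)\cdot\Gamma(y-z,x-z)\,dz \tag{15}$$

for a Schwartz function $\Gamma$.

Suppose that $J_a(z)$ is replaced by $z-\xi$. The commutator of $z$ with a multiplier is $i$ times the gradient of its symbol. So $KS_aB$ becomes $(z-\xi)\cdot U+U\cdot(z-\xi)$ plus the multiplier

$$(1-\psi)\{v\cdot\nabla\psi+\operatorname{div}(\psi v)\}-\operatorname{div}u=v\cdot\nabla\psi .$$

The replacement affects (15) only where $|z-\xi|>2R$. Hence, if $x\in Q_a$ or $y\in Q_a$,

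$$g_a(y,x)=N(y-x)-(x+y-2\xi)\cdot\varphi(y-x)+O\big((R+|y-x|)^{-d-6}\big). \tag{16}$$

The middle term is antisymmetric in $x$ and $y$.

If instead $J_a$ is replaced by a constant, then (15) becomes antisymmetric. In the symmetric part $g_a^s$ of $g_a$ we may therefore replace $J_a(z)$ by $J_a(z)-J_a(x)$. This difference is at most $C|z-x|$, and it vanishes unless $z$ or $x$ is within $3R$ of $\xi$. It follows that, for all $x$ and $y$,

$$|g_a^s(y,x)|\le Cw_a(x)w_a(y). \tag{17}$$

*Step 3: the gain.* Define

$$h_0(x_0,\dots,x_m)=\int\prod_{j=1}^m1_{Q_a}(x_j)\,S_aB[x_0]\,d\sigma .$$

This is a correction. In particular it is Lipschitz, because the centers of the balls of radius $R$ that contain just one of $x,x'$ form a set of volume at most $CR^{d-1}|x-x'|$.

Write $g_a\{f_1,f_2\}=\iint g_a(y,x)f_1(y)f_2(x)\,dy\,dx$ and $p=p_a$. Then $\gamma(h_0)$ is the $\sigma$-integral of

$$p^m\int g_a(x,x)f(x)\,dx+mp^{m-1}g_a\{f_1,f\}-(m+1)p^mg_a\{f,f\},$$

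where $f_1=f1_{Q_a}$. Put $f_2=f-f_1$, and sort the terms into three groups.

The terms involving only $f_1$ are

$$p^m\Big(\int g_a(x,x)f_1(x)\,dx-g_a\{f_1,f_1\}\Big)+m(1-p)p^{m-1}g_a\{f_1,f_1\}.$$

By (16), replacing $g_a$ by $N(y-x)$ here costs at most $Cmp^{m+1}/L$. The last term is then nonnegative, since $\tilde N\ge0$. For $\eta$-diffuse $f$, the bracket becomes

$$\iint\{N(0)-N(y-x)1_{Q_a}(y)\}f_1(x)f(y)\,dx\,dy\ge\eta Mp .$$

So this group contributes at least $(\eta M-Cm/L)\Phi$.

By (17), the terms involving only $f_2$ are at least $-Cp^m(s_a+ms_a^2)$. By (13), they contribute at least $-C\Phi/m$.

By (16), the mixed terms are at least

$$-mp^{m-1}\iint\big\{2R|\varphi(y-x)|+C(1+|y-x|)^{-d-6}\big\}f_1(y)f_2(x)\,dy\,dx .$$

Take independent $X_0,\dots,X_m$ from $f$. Put $Y=X_1-X_0$, $\rho_0=|X_0-\xi|$ and $\rho_1=\max(L,|X_1-\xi|,\dots,|X_m-\xi|)$. The $\sigma$-integral of the last display is

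$$-m\int E\Big[1_{\{\rho_0>\rho_1\}}\int_{\rho_1}^{\rho_0}\big\{2R|\varphi(Y)|+C(1+|Y|)^{-d-6}\big\}R^{-d-4}dR\Big]d\xi .$$

The inner interval has length at most $|Y|$. If $|Y|\le\rho_0/2$, then (14) bounds the inner integral by

$$(2^{d+5}C_0+C/L)\rho_0^{-d-3}.$$

If $|Y|>\rho_0/2$, the same bound follows from the rapid decay of $\varphi$. By exchangeability,

$$m\int E[\rho_0^{-d-3};\rho_0>\rho_1]\,d\xi\le\int E\max(\rho_0,\rho_1)^{-d-3}d\xi=(d+3)\Phi .$$

Adding the three groups, we obtain for $\eta$-diffuse $f$

$$\gamma(h_0)\ge(\eta M-C_1-C/m-Cm/L)\Phi .$$

Choose $m$ and then $L$ so large that this is at least $2\Phi$.

*Step 4: the bias.* Define $h_2$ as $h_0$ was defined, with $S_a+\mu R^{-2}S_a^*S_a$ in place of $S_a$, where $\mu>0$. The added term has expected norm at most $C\mu\int p_a^m(p_a+s_a)\,d\sigma\le C\mu\Phi$. For small $\mu$ it changes the gain by at most $\Phi$.

By antisymmetry and the Cauchy–Schwarz inequality,

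$$\langle Bf,Eh_2\rangle=\mu\int p_a^mR^{-2}\|S_aBf\|^2d\sigma\ge c\Big(\int p_a^m\|S_aBf\|\,d\sigma\Big)^2\ge c\|Eh_2\|^2 .$$

Finally, $\int R^21_{Q_a}(x_1)\,d\sigma\le C$. Another application of the Cauchy–Schwarz inequality gives

$$E\|h_2\|^2\le C\int p_a^m\,Ew_a(X)^2\,d\sigma\le C\Phi.\qquad\square$$

PROOF OF THEOREM 3. Take $\eta_0$ from Lemma 2. If $f$ is not $\eta$-diffuse, then some ball of radius $\eta$ has probability greater than $1-\eta$, and $F\ge1-C\eta$ on that ball. Fix $\eta$ so that $C\eta\le\eta_0/2$, and take $m$, $L$ and $h_2$ from Lemma 3.

We have $|\chi(x-\xi)|\le Cw_a(x)$. Restricting the last integral in (13) to $L\le R\le2L$ gives

$$\int(E|\chi(X-z)|)^{m+1}dz\le C\Phi. \tag{18}$$

Put $h=h_2+\lambda h_1$, with $\lambda=(1-3\eta_0/4)^{-k}$. Since $F\ge-\frac12$, the negative term in Lemma 2, multiplied by $\lambda$, has size at most

$$C\lambda k(1-\eta_0)^{k-m-2}q\Phi .$$

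The coefficient of $q\Phi$ tends to 0 as $k\to\infty$. If $f$ is not $\eta$-diffuse, the positive term, multiplied by $\lambda$, is at least

$$c\lambda k^{-1}(1-\eta_0/2)^kq .$$

The coefficient of $q$ tends to infinity.

We can therefore fix a large even $k$ with two properties. For $\eta$-diffuse $f$, Lemma 3 gives $\gamma(h)\ge\Phi/2$. For all other $f$, (9) applied to $h_2$ gives $\gamma(h)\ge q$.

By (18), $E\|h_1\|^2\le CE\|h_1\|\le C\Phi$. With (9) and Lemma 3, this shows that $\mathrm{Var}\,h\le C\min(q,\Phi)$. Hence, for all $f$,

$$\gamma(h)>0\qquad\text{and}\qquad \mathrm{Var}\,h\le C\gamma(h).$$

Likewise, (10) and Lemma 3 give

$$\langle Bf,Eh\rangle>0\qquad\text{and}\qquad\|Eh\|^2\le C\langle Bf,Eh\rangle .$$

By (8), one sufficiently small $\varepsilon$ works for all $f$ and all $n\ge r=k+1$. □

No choice of bandwidth changes these conclusions.

COROLLARY 1. *Let $A$ be a nonsingular matrix. The conclusions of Theorems 2 and 3 carry over from $\kappa$ to $|\det A|^{-1}\kappa(A^{-1}\cdot)$, with the same $r$.*

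PROOF. Transform the data, the density and the estimator by $A$. This divides both ISB and IV by $|\det A|$. □

COROLLARY 2. *Let $\kappa$ be regular, bounded and continuous. The conclusion of Theorem 3 holds if $d\ge2$, or if $\kappa$ takes a negative value, or if $\kappa$ is differentiable at 0.*

PROOF. Suppose that $\Lambda$ is negative definite. Then $d=1$, as in Theorem 1. Also $\psi=\int_0^\infty e^{-s}e^{-s\Lambda}ds$ is a characteristic function, so $\kappa\ge0$. Finally,

$$\kappa(0)-\kappa(x)\ge c\int\frac{1-\cos tx}{1+t^2}\,dt=c\pi(1-e^{-|x|}),$$

so $\kappa$ has a cusp at 0. □

**Examples.** The Laplace kernel $\frac12e^{-|x|}$ has $\Lambda(t)=t^2$. By Theorem 2, at every sample size and bandwidth, any essentially different estimator has either larger bias or larger variance at some density.

The same holds for every bounded scale mixture of Laplace densities with a finite first moment. For such a mixture, $\psi$ is a Stieltjes function of $t^2$. Then $\Lambda$ is a Bernstein function of $t^2$, and so is negative definite [Schilling, Song and Vondraček (2012)].

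For the normal kernel, $\Lambda(t)=e^{|t|^2/2}-1$ grows too quickly to be negative definite, and Theorem 3 applies in every dimension. It also applies to the logistic kernel, to the convolution of two Laplace kernels, and to the product Laplace kernel when $d\ge2$. Raising the order does not help: the kernels with transforms

$$e^{-|t|^2/2}\sum_{j<l}\frac{(|t|^2/2)^j}{j!}$$

are regular and are covered as well.

Cline (1988) discusses the asymptotically optimal family

$$\psi(t)=(1+|t|^\rho)^{-1},$$

all of whose members meet his criterion. They are bounded when $\rho>d$, and $|t|^\rho$ is negative definite exactly when $\rho\le2$. A bounded member is therefore bias–variance admissible if and only if $d=1$ and $1<\rho\le2$.

The transform of the Epanechnikov kernel changes sign, so Cline's truncation already improves on it. The pyramid kernel and kernels with compactly supported transforms are not regular, and the theorems above do not decide their status. Nor have we determined the smallest $r$ in Theorem 3.

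## REFERENCES

BERG, C. and FORST, G. (1975). *Potential Theory on Locally Compact Abelian Groups.* Springer, Berlin.

BROWN, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.

CLINE, D. B. H. (1988). Admissible kernel estimators of a multivariate density. *Ann. Statist.* **16** 1421–1427.

COURRÈGE, P. (1966). Sur la forme intégro-différentielle des opérateurs de $C_k^\infty$ dans $C$ satisfaisant au principe du maximum. *Séminaire Brelot–Choquet–Deny* **10**, exposé 2.

DERUMIGNY, A. and SCHMIDT-HIEBER, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* **51** 1510–1533.

EFRON, B. and STEIN, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

GLAD, I. K., HJORT, N. L. and USHAKOV, N. G. (2003). Correction of density estimators that are not densities. *Scand. J. Statist.* **30** 415–427.

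HJORT, N. L. and GLAD, I. K. (1995). Nonparametric density estimation with a parametric start. *Ann. Statist.* **23** 882–904.

HODGES, J. L. and LEHMANN, E. L. (1951). Some applications of the Cramér–Rao inequality. *Proc. Second Berkeley Symp. Math. Statist. Probab.* 13–22.

HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

JAMES, W. and STEIN, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1** 361–379.

JOHNSON, B. McK. (1971). On the admissible estimators for certain fixed sample binomial problems. *Ann. Math. Statist.* **42** 1579–1587.

KLEBANOV, L. B., MANIYA, G. M. and MELAMED, I. A. (1984). A problem of Zolotarev and analogs of infinitely divisible and stable distributions in a scheme for summing a random number of random variables. *Theory Probab. Appl.* **29** 791–794.

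LOW, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* **23** 824–835.

MOURRE, E. (1981). Absence of singular continuous spectrum for certain self-adjoint operators. *Comm. Math. Phys.* **78** 391–408.

MUANDET, K., FUKUMIZU, K., SRIPERUMBUDUR, B., GRETTON, A. and SCHÖLKOPF, B. (2014). Kernel mean estimation and Stein effect. *Proc. 31st Internat. Conf. Machine Learning.* arXiv:1306.0842.

SCHILLING, R. L., SONG, R. and VONDRAČEK, Z. (2012). *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter, Berlin.

WEST, M. (1991). Kernel density estimation and marginalization consistency. *Biometrika* **78** 421–425.
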